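# Averaging over Latent Structures Beats Identifying One: Sharp Size Thresholds for Structured Nonparametric Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured variational inference chooses a dependence structure and then fits a flexible density that respects it. We determine the cost of this approach when dependence is diffuse, and show that committing to a structure is itself a bottleneck. Our model has $J$ latent variables and noisy nonlinear interactions among all $r$-tuples. The total signal $\Delta=\theta J$ sets the scale of the mean-field Kullback–Leibler error. To remove a fixed fraction of this error, nonnegative families built on one grouping, tree or low-rank format need log-size of exact order $J\theta^{1/r}$, even if the structure is chosen optimally from the data. We construct a spline family that averages recursively over random groupings and needs log-size only $J\theta^{1/(r-1)}$, up to a logarithmic factor. No sum-product network improves this exponent. For pairwise interactions of bounded total strength, any prescribed accuracy is therefore attainable at polynomial size, whereas every single structure needs size $\exp(c\sqrt J)$ to improve appreciably on mean field.

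## 1. Introduction

Variational inference (VI) replaces a posterior by the closest member of a tractable family in Kullback–Leibler (KL) divergence. Mean-field families discard all dependence among latent variables. Structured families retain the dependence within a chosen pattern (Saul and Jordan, 1995).

The SN-VI method of Shao, Gu and Yu (2026) makes this idea nonparametric. It identifies a partition from the data and fits a nonnegative tensor-product spline to each group. Its guarantees assume that the posterior factorizes over the groups, and its cost is exponential in the group size. For more widespread dependence, its authors suggest subsampled or sparse bases, low-rank decompositions and trees. Two questions follow. How large must such families be to capture what mean field misses? And should one look for a single structure at all?

Jaakkola and Jordan (1998) showed that mixing $M$ product densities gains at most $\log M$ over mean field; see also Li, Golub and Lu (2026). This bound does not say which sizes suffice. Sum-product networks (Poon and Domingos, 2011) describe nested mixtures and have been used as variational families (Shih and Ermon, 2020). Restricting them to one structure is known to be costly for the exact representation of specially built functions (Pipatsrisawat and Darwiche, 2010; see also Zhao et al., 2026). Lower bounds that allow error are known for combinatorial targets (Martens and Medabalimi, 2014; Leland and Choi, 2025). Le (2026) obtains matching KL bounds for a lattice model, where a fixed tiling already has the optimal order.

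In this paper, we answer both questions for dense interaction models, which include Gaussian latent position models and spiked matrix and tensor models. The table gives the worst-case size needed to halve the mean-field error. The tilde hides powers of $\log(1/\theta)$.

| Family | General case | $r=2$, $\Delta$ fixed | $r=3$, $\Delta$ fixed |
|---|---|---|---|
| Best single structure | $\exp\Theta(J\theta^{1/r})$ | $\exp\Theta(J^{1/2})$ | $\exp\Theta(J^{2/3})$ |
| Averaging over structures | $\exp\widetilde\Theta(J\theta^{1/(r-1)})$ | $J^{O(1)}$ | $\exp\widetilde\Theta(J^{1/2})$ |

We make three contributions.

(i) We construct an average over random groupings that works for every product prior and all bounded Lipschitz interactions. In effect it lowers the interaction order by one (Theorem 4.1(b)).

(ii) We find the exact order of the log-size for a single structure (Theorems 4.1(a) and 4.2(a)).

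(iii) We show that the exponent in (i) is optimal among all sum-product networks (Theorem 4.2(b)). For $r\ge3$ the required size is stretched exponential even when the mean-field error is bounded, a regime in which the $\log M$ argument gives no growing lower bound.

Section 2 defines the model and the families. Section 3 gives the construction, Section 4 states the results, and Section 5 considers structure identification. All proofs are in the Supplement.

## 2. Background

### 2.1 Nonlinear Dependence among Latent Variables

Fix $r\ge2$ and let $J\ge r$. Let $z\in[0,1]^J$ have prior $\pi$. For each of the $N=\binom Jr$ subsets $I\subset[J]$ of size $r$, we observe

$$x_I=f_I(z)+g_I,\qquad f_I(z)=\lambda\,\psi_I(z_I),\tag{1}$$

where $\lambda>0$ and the $g_I$ are independent standard normal variables. Put $\Delta=\lambda^2N$ and $\theta=\Delta/J$. We write $P$ for the law of $(z,x)$ and $p_x$ for the posterior. The normal law with mean $f$ and identity covariance is $\mathcal N(f)$.

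With $Z(x)=E_\pi\exp(\langle x,f\rangle-\|f\|^2/2)$, the gap between the log evidence and the evidence lower bound of $q$ is

$$\mathrm{KL}(q\|p_x)=\mathrm{KL}(q\|\pi)-\langle x,E_qf\rangle+\tfrac12E_q\|f\|^2+\log Z(x).\tag{2}$$

### 2.2 Variational Families

A *sum-product network* is a rooted directed acyclic graph. Each node represents a distribution on a set of coordinates, called its *scope*.

- A leaf is an arbitrary distribution of one coordinate.
- A product node multiplies two children with disjoint scopes.
- A sum node takes a convex combination of children with equal scopes.

The *size* is the number of nodes plus edges. A network with unnormalized nonnegative weights and leaves can be normalized from the bottom up without increasing its size.

A network has a *single structure*, or is structured-decomposable, if any two of its scopes are nested or disjoint. Examples are SN-VI with any groups, knots, locations and scales, its subsampled versions, mixtures of product densities, nonnegative tensor trains, and tree-structured Markov models for the spline indices.

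Let $G_s^{\rm all}(x)$ be the infimum of $\mathrm{KL}(q\|p_x)$ over networks of size at most $s$. Let $G_s^{\rm one}(x)$ be the infimum over those with a single structure. In both cases the graph, weights and leaves may depend on $x$.

### 2.3 Spline Approximation

Let $B_1,\dots,B_K$ be the cubic B-splines with equally spaced knots on $[0,1]$, scaled to sum to one. Choose $\zeta_k$ in the support of $B_k$. For $\kappa\in[K]^J$, put $B_\kappa(z)=\prod_jB_{\kappa_j}(z_j)$ and $f^\kappa=f(\zeta_{\kappa_1},\dots,\zeta_{\kappa_J})$. If each $\psi_I$ is $\Lambda$-Lipschitz for the maximum norm, then

$$\|f(z)-f^\kappa\|^2\le\{4\Lambda/(K-3)\}^2\Delta\qquad\text{whenever }B_\kappa(z)>0.\tag{3}$$

## 3. Posterior Estimation by Averaging over Groupings

Split the variables at random into $t$ groups. Delete all interactions that cross groups, and multiply the others by $t^{r-1}$, the inverse of their survival probability. The resulting likelihood factorizes, but it approximates (1) poorly. An average of such likelihoods over many partitions is a good approximation. We store this average recursively.

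Choose integers $L,M\ge1$, and put $t=2^L$ and $n=J/t$. An *address* of depth $\ell$ is a string $\alpha=(i_1,b_1,\dots,i_\ell,b_\ell)$ with $i_k\in[M]$ and $b_k\in\{0,1\}$.

1. **Draw the groupings.** Set $S_\emptyset=[J]$. For each $\alpha$ of depth below $L$, each $i\in[M]$ and each $j\in[J]$, flip an independent fair coin. Let $S_{\alpha ib}$ consist of those $j\in S_\alpha$ whose coin $(\alpha,i,j)$ shows $b$.

2. **Fit the smallest groups.** At depth $L$, set $F_\alpha=0$ if $|S_\alpha|>2n$. Otherwise set
$$F_\alpha(z)=\sum_{\kappa\in[K]^{S_\alpha}}\exp\Big\{\sum_{I\subset S_\alpha}\Big(t^{r-1}x_If_I^\kappa-\tfrac12(t^{r-1}f_I^\kappa)^2\Big)\Big\}\prod_{j\in S_\alpha}B_{\kappa_j}(z_j).$$
An empty group gives the constant one.

3. **Combine.** At smaller depths set $F_\alpha=M^{-1}\sum_{i=1}^MF_{\alpha i0}F_{\alpha i1}$. Return $q_x(dz)\propto F_\emptyset(z)\,\pi(dz)$.

The exponents can be anticipated as follows. A half retains a fraction $2^{-r}$ of the interactions, with squared strengths multiplied by $4^{r-1}$. The signal per group thus changes by $2^{r-2}$ at each level. For $r=2$ it stays constant, so $M=e^{O(\Delta)}$ should suffice at each of the $O(\log J)$ levels.

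Random recursive partitions appear as an architecture in Peharz et al. (2019). Amplification by inverse survival probabilities appears in the tree-reweighted bounds of Wainwright, Jaakkola and Willsky (2005). Here their combination is shown to reproduce the posterior itself.

## 4. Properties

### 4.1 Error Bounds

We use the following assumptions.

- *(A1)* The prior is a product, $\pi=\bigotimes_j\pi_j$, and $1\le\Delta\le J$.
- *(A2)* Each $\psi_I$ satisfies $|\psi_I|\le1$ and is $\Lambda$-Lipschitz for the maximum norm.
- *(A3)* $\psi_I=\prod_{j\in I}\phi_j(z_j)$, where $|\phi_j|\le1$ and $E_\pi\phi_j=0$. In this case put $\Delta_0=\frac12E_\pi\|f\|^2$.

**Remark.** The $\pi_j$ may be skewed or multimodal, and may incorporate further data on individual coordinates. Assumption (A3), the spiked tensor model, is used only for lower bounds. The uniform prior with $\phi_j(z_j)=2z_j-1$ satisfies (A2) and (A3), with $\Lambda=2r$ and $\Delta_0=\Delta/(2\cdot3^r)$.

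Expectations in the next three statements are over $x$ drawn from (1).

**Theorem 4.1.** *Under (A1) and (A2), for each $\varepsilon\in(0,1)$ there is $C=C(r,\Lambda,\varepsilon)$ such that:*

*(a) $EG_s^{\rm one}\le\varepsilon\Delta$ whenever $\log s\ge CJ\theta^{1/r}$;*

*(b) $EG_s^{\rm all}\le\varepsilon\Delta$ whenever $\log s\ge CJ\theta^{1/(r-1)}\log(e/\theta)$.*

*The leaves can be taken to be $\pi_j$ times a nonnegative spline.*

**Theorem 4.2.** *Under (A1) and (A3), for each $\varepsilon\in(0,1)$ there is $c=c(r,\varepsilon)>0$ with the following properties. If $\theta\le c$, then $E\,\mathrm{KL}(\pi\|p_x)\le\Delta_0+\varepsilon\Delta$, and:*

*(a) $EG_s^{\rm one}\ge\Delta_0-\varepsilon\Delta$ whenever $\log s\le cJ\theta^{1/r}$. The same bound holds for mixtures of $s$ arbitrary distributions that factorize over a common, possibly data-dependent, partition into groups of size at most $cJ$.*

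*(b) $EG_s^{\rm all}\ge\Delta_0-\varepsilon\Delta$ whenever $\log s\le cJ\theta^{1/(r-1)}/\log^3(1/\theta)$. For $r=2$ the logarithmic factor can be omitted.*

The proofs are in Supplements A and B. Theorem 4.2 shows that the mean-field error is $\Delta_0\pm\varepsilon\Delta$ and that essentially all of it remains below the thresholds. Theorem 4.1 shows that essentially none remains above them. Holding $\Delta$ fixed gives the following consequence.

**Corollary 4.3.** *Assume (A1)–(A3), fix $\Delta$ and $\Lambda$, and let $J\to\infty$.*

*(a) Let $r=2$. For every $\delta>0$, networks of size $J^{O(1)}$ attain expected error at most $\delta$. Single-structure networks of size $\exp\{o(\sqrt J)\}$ have expected error at least $\Delta_0-o(1)$.*

*(b) Let $r\ge3$. All networks of size $\exp\{o(J^{(r-2)/(r-1)}/\log^3J)\}$ have expected error at least $\Delta_0-o(1)$.*

### 4.2 Computation Complexity Analysis

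Theorem 4.1 concerns the best member of a family. For bounded $\Delta$, the explicit output of Section 3 is already accurate.

**Proposition 4.4.** *Assume (A1) and (A2), let $\eta\in(0,1)$, and put $\delta=\sqrt{3\eta\Delta}$. Choose the parameters as in Supplement A.2. The network has log-size at most $C(r,\Lambda,\eta)J\theta^{1/(r-1)}\log(e/\theta)$. With probability at least $1/2$ over the coins,*
$$P\{\mathrm{KL}(q_x\|p_x)>\delta\}\le2\delta.$$

The groupings are drawn before $x$ is seen. Each coefficient in step 2 takes $O(n^r)$ operations. Given the integrals $\int B_k\,d\pi_j$, one pass normalizes the network. For $r=2$ and fixed $\Delta$ and $\delta$, the computation therefore takes polynomial time and involves no optimization.

## 5. Structure Identification

When the posterior factorizes over small groups, as Shao, Gu and Yu (2026) assume, finding those groups is the right goal. Theorem 4.2(a) shows what happens when dependence is diffuse. Even an oracle that selects the best partition for each $x$, uses groups as large as $cJ$, and fits arbitrary densities within them gains almost nothing. Adding $\exp(cJ\theta^{1/r})$ mixture components on that partition does not help either.

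The successful family in Section 3 uses partitions that carry no information about the data. Its advantage comes entirely from letting different components use different partitions.

## 6. Discussion

We have determined the size exponents of nonnegative structured variational families in dense interaction models, for every interaction order. Averaging over structures changes $r$ to $r-1$, and no further nesting of sums and products changes the exponent.

The results have four limitations. First, the bounds for unrestricted networks differ by up to a factor $\log^4(1/\theta)$ in log-size. Second, the lower bounds require small $\theta$, and all proofs use Gaussian noise. Third, the lower bounds concern the KL error of $q$ itself. They do not cover importance-weighted objectives, signed coefficients or normalizing flows. Finally, the constants are not optimized, and we make no empirical claim.

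## 7. Significance Statement

Structured approximations usually begin by deciding which latent variables belong together. When many weak interactions act at once, any such decision can force an enormous model. For pairwise interactions of bounded total strength, averaging over random decisions reduces this cost to a polynomial. For higher-order interactions, we identify a barrier that no sum-product architecture avoids.

---

# Supplement

Throughout, $C$ denotes constants that depend only on $r$, unless indicated otherwise. Each $j$ belongs to $rN/J$ sets $I$, and $N\ge(J/r)^r$. We use three standard facts; for the first two see Boucheron, Lugosi and Massart (2013).

**(F1)** $E_\mu U\le\mathrm{KL}(\mu\|\nu)+\log E_\nu e^U$.

**(F2)** An $R$-Lipschitz function $U$ of a standard normal vector is sub-Gaussian with variance proxy $R^2$. Hence $|E_\mu U-E_{\mathcal N(f)}U|\le R\{2\mathrm{KL}(\mu\|\mathcal N(f))\}^{1/2}$.

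**(F3)** If $\mu=E\,\mathcal N(\hat f)$ and $\hat f'$ is an independent copy of $\hat f$, then
$$\mathrm{KL}(\mu\|\mathcal N(f))\le\log\{1+\chi^2(\mu\|\mathcal N(f))\}=\log E\exp\langle\hat f-f,\hat f'-f\rangle.$$

Our use of (F3) follows the second-moment method for detection thresholds (Banks et al., 2016; Perry, Wein and Bandeira, 2020).

## A. Proofs of the Upper Bounds

### A.1 Additional Lemmas

In Lemmas A.1 and A.2, $Y_1,\dots,Y_J$ are independent and $h_I$ is a bounded function of $(Y_j)_{j\in I}$. The two lemmas are in the spirit of Jabin and Wang (2018) and Kim and Vu (2000), respectively.

**Lemma A.1.** *Suppose $Eh_I=0$, $|h_I|\le\gamma J/N$ and $|E(h_I\mid Y_j)|\le\gamma_1J/N$ for all $I$ and $j$. If $\gamma$ is small enough in terms of $r$, then $\log E\exp\sum_Ih_I\le C(\gamma^2+J\gamma_1^2)$.*

*Proof.* First let $\gamma_1=0$. Then $E(h_{I_1}\cdots h_{I_k})$ vanishes unless each $I_i$ shares at least two elements with the union of the others.

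Draw the $I_i$ independently and uniformly, and list each in random order. On the event just described, at least $2k$ of the $rk$ entries have multiplicity at least two. Hence at least $k$ entries repeat an earlier one. Given the past, an entry is a repeat with probability at most $rk/(J-r+1)\le r^2k/J$. Therefore
$$\Big|E\Big(\sum_Ih_I\Big)^k\Big|\le(\gamma J)^k\,2^{rk}(r^2k/J)^k=(2^rr^2\gamma k)^k.$$
The first moment is zero, so summing the exponential series gives $E\exp\sum_Ih_I\le1+C\gamma^2$.

In general, subtract $\sum_{j\in I}E(h_I\mid Y_j)$ from $h_I$. The remainders fall under the first case, with $(r+1)\gamma$ in place of $\gamma$. The subtracted terms add up to $J$ independent centered variables, each bounded by $r\gamma_1$. Cauchy–Schwarz and Hoeffding's lemma finish the proof. ∎

**Lemma A.2.** *Let $h_I\ge0$ and $\gamma\le2^{-r}$. Write $E_j$ for expectation given $Y_1,\dots,Y_j$. Suppose that on an event $\mathcal G$ we have $\sum_{I\ni j}E_jh_I\le\gamma$ for all $j$. Then*
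$$E\Big[1_{\mathcal G}\exp\sum_Ih_I\Big]\le\exp\Big\{(1+2^r\gamma)^r\sum_IEh_I\Big\}.$$

*Proof.* Put $\beta=2^r\gamma$ and $H_j=\sum_I(1+\beta)^{|I\cap(j,J]|}E_jh_I$. Let $X_j$ be the part of this sum over $I\ni j$. By independence,
$$H_j-H_{j-1}=X_j-(1+\beta)E_{j-1}X_j.$$
For $y\ge0$ we have $1\{y\le\beta\}e^y\le1+(1+\beta)y$. Hence $e^{H_j}\prod_{i\le j}1\{X_i\le\beta\}$ is a supermartingale. All these indicators equal one on $\mathcal G$. Comparing $j=J$ with $j=0$ proves the claim. ∎

Fix $\eta\in(0,1)$, and choose $K=K(\Lambda,\eta)$ so that the right side of (3) is at most $\eta\Delta$. A *surrogate* $Q$ generates $z\sim\pi$, then $\kappa$ with probabilities $B_\kappa(z)$, and then $x$ from a density $Q(x\mid\kappa)$. Its posterior is
$$q_x(dz)\propto\sum_\kappa Q(x\mid\kappa)B_\kappa(z)\,\pi(dz).$$

**Lemma A.3.** *Suppose that*
$$E_\kappa\,\mathrm{KL}\{Q(\cdot\mid\kappa)\,\|\,\mathcal N(f^\kappa)\}\le\eta\Delta.\tag{4}$$
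*Then $\mathrm{KL}(Q_x\|P_x)+E_Q\mathrm{KL}(q_x\|p_x)\le3\eta\Delta$, where $Q_x$ and $P_x$ are the laws of $x$. Moreover, any finite function of the form $G(x)=\inf_{q\in\mathcal Q}\mathrm{KL}(q\|p_x)$ satisfies*
$$E_PG\le E_QG+5\sqrt\eta\,\Delta.$$

*Proof.* If $\mu$ has mean $m$, then (F2) gives
$$\begin{aligned}\mathrm{KL}(\mu\|\mathcal N(f))&=\mathrm{KL}(\mu\|\mathcal N(f'))+\langle m-f',f'-f\rangle+\tfrac12\|f'-f\|^2\\&\le2\,\mathrm{KL}(\mu\|\mathcal N(f'))+\|f'-f\|^2.\end{aligned}$$
Take $\mu=Q(\cdot\mid\kappa)$, $f'=f^\kappa$ and $f=f(z)$. By convexity, the divergence of $Q$ from $P$ as laws of $(z,x)$ is at most $3\eta\Delta$. The chain rule gives the first claim.

Since $\|f\|\le\sqrt\Delta$, formula (2) shows that $G$ is $2\sqrt\Delta$-Lipschitz. The law of $z$ is the same under $P$ and $Q$. Applying (F2) given $z$, and then Jensen's inequality, yields $E_PG-E_QG\le2\sqrt\Delta\sqrt{6\eta\Delta}$. ∎

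The choice $Q(\cdot\mid\kappa)=\mathcal N(f^\kappa)$ satisfies (4). We call its posterior the *full spline*. It has a single structure and size at most $CJK^J$.

### A.2 Proof of Theorem 4.1(b) and Proposition 4.4

*Parameters and size.* Let $\gamma\le1/8$ be a small constant depending on $r$ and $\eta$. Put
$$n_0=\max\{J(\theta/\gamma)^{1/(r-1)},\ 3\log(J/\gamma)\}.$$
If $J<2n_0$, use the full spline. Otherwise choose $t=2^L$ so that $n=J/t\in[n_0,2n_0)$, and set
$$M=\lceil8\gamma^{-1}\exp(5\Delta t^{r-2})\rceil.$$
Then $\theta t^{r-1}\le\gamma$. Consequently $L\le\log_2(1/\theta)$ and $\Delta t^{r-2}\le J\theta^{1/(r-1)}$.

The network has size at most $CJ(2M)^LK^{2n}$. By (A1), $\log J\le\Delta\log(e/\theta)$ and $\Delta\le J\theta^{1/(r-1)}$. So in both cases the log-size has the stated order. It remains to verify (4) when $J\ge2n_0$.

*The surrogate.* A *selection* $\iota$ assigns an element of $[M]$ to each binary string of length below $L$. It retains the addresses $(\iota(\emptyset),b_1,\iota(b_1),b_2,\dots,b_L)$, whose sets partition $[J]$. Give $j$ the color $\chi_j=(b_1,\dots,b_L)$ of its set, and put
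$$a_I=t^{r-1}\,1\{\chi\text{ is constant on }I\}.$$
Call $\iota$ *balanced* if every color class has at most $2n$ elements. Let $\omega$ be the fraction of balanced selections.

Expanding the recursion of Section 3 shows that, when $\omega>0$, its output is the posterior of the following surrogate: $Q(\cdot\mid\kappa)$ is the average of $\mathcal N((a_If_I^\kappa)_I)$ over balanced $\iota$.

Let $\iota$ and $\iota'$ be independent uniform selections. Put $v_I=(f_I^\kappa)^2\le\lambda^2$ and
$$U=\sum_Iv_I(a_I-1)(a_I'-1),\qquad X=E_{\kappa,\iota,\iota'}\big[1\{\iota,\iota'\text{ balanced}\}\,e^U\big].$$
By (F3) and Jensen's inequality, $X\ge\omega^2$ and the left side of (4) is at most $\log(X/\omega^2)$.

*Averaging over the coins.* Fix $\kappa$, $\iota$ and $\iota'$. Let $\mathcal T$ be the set of strings $b$ of length below $L$ such that $\iota$ and $\iota'$ agree on every prefix of $b$, including $b$ itself. Put $k=|\mathcal T|$. There are $k+1$ minimal strings outside $\mathcal T$.

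The pairs $Y_j=(\chi_j,\chi_j')$ are independent, and each color is uniform. The two colors of $j$ use the same coins until they leave $\mathcal T$, and different coins afterwards. Summing over the minimal strings $b$ outside $\mathcal T$ gives
$$E\,a_Ia_I'=\sum_b2^{-r|b|}\,2^{2(r-1)|b|}\le(k+1)t^{r-2}.\tag{5}$$
For $k=0$ this expectation equals one.

Put $h_I=v_Ia_Ia_I'\le\lambda^2t^{r-1}a_I$. Suppose that $I\ni j$ has $i$ elements below $j$. Then $E_ja_I=t^i$ if these elements all have color $\chi_j$, and $E_ja_I=0$ otherwise. On the event $\mathcal G$ that $\iota$ is balanced, it follows that
$$\sum_{I\ni j}E_jh_I\le\lambda^2t^{r-1}\sum_{i=0}^{r-1}t^i(2n)^iJ^{r-1-i}\le C\theta t^{r-1}\le C\gamma.\tag{6}$$

For $k=0$, write
$$U=\sum_I(h_I-v_I)-\sum_Iv_I(a_I-1)-\sum_Iv_I(a_I'-1)$$
and apply Hölder's inequality with three equal exponents. Lemma A.2 and (6) bound the first factor. Lemma A.1 with $\gamma_1=0$ bounds the other two, because $E(a_I\mid\chi_j)=1$ and $\lambda^2t^{r-1}\le\gamma J/N$. Since $\Delta\ge1$, we obtain $E[1_{\mathcal G}e^U]\le e^{C\gamma\Delta}$.

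For $k\ge1$, use $U\le\Delta+\sum_Ih_I$. For small $\gamma$, Lemma A.2 with (5) and (6) gives
$$E[1_{\mathcal G}e^U]\le\exp\{\Delta+2(k+1)\Delta t^{r-2}\}\le\exp(5k\Delta t^{r-2}).$$

There are at most $4^k$ prefix-closed sets of $k$ binary strings. Each equals $\mathcal T$ with probability at most $M^{-k}$. Hence
$$EX\le e^{C\gamma\Delta}+\sum_{k\ge1}(\gamma/2)^k\le e^{C\gamma\Delta}+\gamma.$$

*Conclusion.* Chernoff's bound gives $E\omega\ge1-te^{-n/3}\ge1-\gamma$. After enlarging $C$, we have $E(X-\omega^2)\le e^{C\gamma\Delta}-1=:d$. By Markov's inequality, with probability at least $1/2$ both $\omega\ge1/2$ and $X-\omega^2\le4d$ hold. On this event,
$$\log(X/\omega^2)\le\log(1+16d)\le16C\gamma\Delta.$$
So (4) holds when $\gamma$ is small enough.

Lemma A.3 now gives $E_PG_s^{\rm all}\le(3\eta+5\sqrt\eta)\Delta$. Taking $\eta=(\varepsilon/9)^2$ proves Theorem 4.1(b). The first claim of Lemma A.3, with Markov's inequality under $Q$ and Pinsker's inequality, proves Proposition 4.4. ∎

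### A.3 Proof of Theorem 4.1(a)

Again let $\gamma$ be small in terms of $r$ and $\eta$, and put $\tau=(\theta/\gamma)^{1/(2r)}$. If $\tau>1/2$, the full spline has the required size. Assume $\tau\le1/2$.

Given $\kappa$, draw independent $y_j\in[K]$ with
$$Q(y_j=k\mid\kappa)=\tau1\{k=\kappa_j\}+(1-\tau)/K.$$
The functions $d_k(y)=[1\{y=k\}-(1-\tau)/K]/\tau$ satisfy $E\{d_k(y_j)\mid\kappa\}=1\{k=\kappa_j\}$ and $\sum_k|d_k|\le2/\tau$. Define
$$\hat f_I(y)=\sum_{\kappa'\in[K]^I}f_I^{\kappa'}\prod_{j\in I}d_{\kappa_j'}(y_j),$$
and let the surrogate draw $x\sim\mathcal N(\hat f(y))$.

Given $\kappa$, we have $E\hat f_I=f_I^\kappa$, $|\hat f_I|\le\lambda(2/\tau)^r$ and $|E(\hat f_I\mid y_j)-f_I^\kappa|\le3\lambda/\tau$. Let $y'$ be a conditionally independent copy of $y$. Apply Lemma A.1 to
$$h_I=\{\hat f_I(y)-f_I^\kappa\}\{\hat f_I(y')-f_I^\kappa\},\qquad Y_j=(y_j,y_j'),$$
with parameters $C\gamma$ and $\gamma_1=9\theta/\tau^2$. By (F3), the left side of (4) is at most $C(\gamma^2+\Delta\theta/\tau^4)\le C\gamma\Delta$. So (4) holds for small $\gamma$.

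The posterior $q_x$ is a mixture of the product distributions $Q(dz\mid y)$. We thin it by soft covering (Wyner, 1975; Hayashi, 2006). Draw $M$ independent values of $y$ from $Q(y\mid x)$, and let $\hat q_x$ be the average of their product distributions. Since $\hat q_x$ has conditional mean $q_x$,
$$E\,\mathrm{KL}(\hat q_x\|p_x)=E\,\mathrm{KL}(q_x\|p_x)+E\,\mathrm{KL}(\hat q_x\|q_x).$$

Take densities relative to $\pi$. Apply Jensen's inequality to $M-1$ of the draws, then $\log(1+v)\le\sqrt v$, and then Cauchy–Schwarz with $E_Q\{1/q_x(z)\}\le1$. This gives
$$E\,\mathrm{KL}(\hat q_x\|q_x)\le E_Q\log\Big\{1+\frac{Q(z\mid y)}{Mq_x(z)}\Big\}\le\Big\{\frac{E_QQ(z\mid y)}M\Big\}^{1/2}.$$
Furthermore,
$$E_QQ(z\mid y)=\prod_j\Big\{1+\tau^2\sum_k\frac{\mathrm{Var}_{\pi_j}B_k}{Q(y_j=k)}\Big\}\le e^{2KJ\tau^2}.$$

Take $M=\lceil\eta^{-2}e^{2KJ\tau^2}\rceil$. Then $\hat q_x$ has a single structure and size at most $CJM$, so its log-size is at most $C(r,\Lambda,\eta)J\theta^{1/r}$. Lemma A.3 gives $E_PG_s^{\rm one}\le(4\eta+5\sqrt\eta)\Delta$. Choose $\eta=(\varepsilon/9)^2$. ∎

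## B. Proofs of the Lower Bounds

Assume (A1) and (A3), with $\theta$ small. Note that $J\ge1/\theta$. We identify measures with their densities relative to the prior, and write $|\nu|$ for total mass. Put $D(q)=\mathrm{KL}(q\|\pi)$. By (2), only $q$ with $D(q)<\infty$ matter.

For a measure $\nu$ on coordinates $S$ and $1\le k\le r$, define
$$m_k(\nu)=\Big(\int\prod_{j\in I}\phi_j\,d\nu\Big)_{I\subset S,\ |I|=k}.$$

For a set $\mathcal K$ of vectors, put $w(\mathcal K)=E\sup_{y\in\mathcal K\cup\{0\}}\langle g,y\rangle$ and $\mathrm{rad}(\mathcal K)=\sup_{y\in\mathcal K}\|y\|$. The Gaussian width $w$ is subadditive under Minkowski sums and unchanged by taking convex hulls with zero. We also use two further properties.

**(W1)** By (F2), a union of $M$ sets of radius at most $R$ has width at most their largest width plus $R\sqrt{2\log M}$.

**(W2)** By Chevet's inequality (Vershynin, 2018, Theorem 8.7.1),
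$$w\{y\otimes y':y\in\mathcal K,\ y'\in\mathcal K'\}\le C\{w(\mathcal K)\,\mathrm{rad}(\mathcal K')+w(\mathcal K')\,\mathrm{rad}(\mathcal K)\}.$$

### B.1 Additional Lemmas

For a nonempty family $\mathcal Q$, define
$$\Gamma(\mathcal Q)=E\sup_{q\in\mathcal Q}\{\lambda\langle g,m_r(q)\rangle-\tfrac12D(q)\},\qquad W(\mathcal Q)=\lambda\,w\Big\{\frac{m_r(q)}{\Delta+D(q)}:q\in\mathcal Q\Big\}.$$

**Lemma B.1.** *We have $E\,\mathrm{KL}(\pi\|p_x)\le\Delta_0+C\theta^2$. Moreover,*
$$E\inf_{q\in\mathcal Q}\mathrm{KL}(q\|p_x)\ge\Delta_0-C\theta\Delta-\Gamma,\qquad\Gamma\le\Delta(W+2\sqrt W).$$

*Proof.* Apply (F3) and Lemma A.1 with $h_I=f_I(z)f_I(z')$, $\gamma=\theta$ and $\gamma_1=0$. This gives
$$0\le E\log Z(x)=\mathrm{KL}(P_x\|\mathcal N(0))\le C\theta^2.$$
Since $E_\pi f=0$, the first claim follows from (2).

For the second claim, drop $\log Z$ from (2). The infimum of the remaining terms is $\sqrt\Delta$-Lipschitz in $x$. By (F2), replacing $x$ by $g$ changes its expectation by at most $C\theta\sqrt\Delta$. Changing one coordinate of $z$ changes $\|f\|^2/2$ by at most $r\theta/2$. So (F1) and the bounded-differences inequality give
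$$\tfrac12E_q\|f\|^2\ge\Delta_0-\tfrac12D(q)-CJ\theta^2.$$
The second claim follows.

For the last claim, let $Y\ge0$ be the supremum in the definition of $W$, including the factor $\lambda$, so that $EY=W$. If $Y\le1/2$, the supremum in $\Gamma$ is at most $Y\Delta$. By (F1), it is always at most $V=\frac12\log E_\pi e^{2\langle g,f\rangle}$. Jensen's inequality gives $V\ge0$ and $EV\le\Delta$, and (F2) gives $\mathrm{Var}\,V\le\Delta$. Thus $EV^2\le2\Delta^2$, and $E[V1\{Y>1/2\}]\le2\Delta\sqrt W$ by Cauchy–Schwarz and Markov's inequality. ∎

The next lemma is the standard decomposition of Hyafil (1979) and Martens and Medabalimi (2014), with the bookkeeping that we need.

**Lemma B.2.** *A network of size at most $s$ on $n\ge2$ coordinates is a mixture of at most $s$ products $\mu\otimes\nu$. Each factor is a network of size at most $s$ on at most $2n/3$ coordinates.*

*Suppose also that all scopes lie in a family $\mathcal L$ of nested or disjoint sets. Then the split of the coordinates depends only on $\mathcal L$, and the scopes of each factor lie in the restriction of $\mathcal L$ to its coordinates.*

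*Proof.* Sample from the network from the top down. Follow the sampled child at each sum node and the child with larger scope at each product node. Break ties by the smallest coordinate. Stop at the first node $v$ whose scope has size at most $2n/3$. This size exceeds $n/3$. Given $v$, its coordinates have the law $\mu$ represented by $v$ and are independent of the other coordinates.

To obtain the law $\nu$ of the others, modify only the nodes with scope size above $2n/3$. Where the path would stop, substitute the constant one if it stops at $v$, and zero otherwise. Remove constants and unused nodes, and normalize. The smaller children of product nodes have scope size at most $n/2$, so their subnetworks are unchanged. Hence the size does not increase, and each remaining scope is an old scope minus that of $v$.

Finally, a set has at most one partition into two nonempty members of $\mathcal L$. So the sequence of distinct scopes along the path is determined by $\mathcal L$. ∎

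To handle rare events of high density, define for $u\ge1$ and a probability density $q$
$$\Xi_u(q)=\int\log(1+e^{-u}q)\,dq.$$
Since $\int\log_+q\,dq\le D(q)+1$, we have $\Xi_u(q)\le D(q)+2$. Hence
$$\Delta+\Xi_u(q)\le3\{\Delta+D(q)\}.\tag{7}$$
Marginalization does not increase $\Xi_u$, because $y\log(1+e^{-u}y)$ is convex. If $q=\sum_{i=1}^M\omega_iq_i$ is a mixture, then $q_i\le q/\omega_i$. Using $\log(1+ab)\le\log(1+a)+b$, we get
$$\sum_i\omega_i\Xi_{u'}(q_i)\le\Xi_u(q)+Me^{u-u'}.\tag{8}$$
The *truncation of $q$ at level $u$* is $q1\{q\le e^{2u}\}$. It removes mass at most $\Xi_u(q)/u$.

**Lemma B.3.** *Consider measures $\nu$ of mass at most one on a fixed set of $n$ coordinates, and let $u\ge1$.*

*(i) If $\nu\le e^u$, then $\|m_k(\nu)\|\le Cu^{k/2}$.*

*(ii) Let $\mathcal A$ be a collection of $k$-sets and let $y>0$. There is a random variable $V\ge0$ with $EV\le y/2$ such that, for all $\nu$,*
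$$\sum_{I\in\mathcal A}g_I\,m_k(\nu)_I\le\sqrt{|\mathcal A|/y}\,\Big(\int\log\nu\,d\nu+1+|\nu|V\Big).$$

*(iii) Let $A\ge1$. Consider all probability densities $q$ and all $\nu\le q$ with $|\nu|\le A\{\Delta+\Xi_u(q)\}/u$. The vectors $m_k(\nu)/\{\Delta+\Xi_u(q)\}$ form a set of width at most $4A\sqrt{n^k/u}$.*

*Proof.* (i) Given $z$, draw independent signs with means $\phi_j(z_j)$. Under $\pi$ these signs are independent and uniform. Let $H=\sum_Ic_I\prod_{j\in I}\phi_j$ with $\|c\|=1$. Jensen's inequality and Bonami's inequality (O'Donnell, 2014, Theorem 9.21) give $\|H\|_{L^{2u}(\pi)}\le(2u)^{k/2}$. Therefore
$$\int|H|\,d\nu\le\|H\|_{L^{2u}(\nu)}\le e^{1/2}(2u)^{k/2}.$$

(ii) Take
$$V=\log E_\pi\exp\Big\{\sqrt{y/|\mathcal A|}\sum_{I\in\mathcal A}g_I\prod_{j\in I}\phi_j\Big\}.$$
Jensen's inequality gives both properties of $V$. Apply (F1) to $\nu/|\nu|$, multiply by $|\nu|$, and use $|\nu|\log(1/|\nu|)\le1$.

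(iii) Since $\log\nu\le u+\log(1+e^{-u}q)$, we have $\int\log\nu\,d\nu\le u|\nu|+\Xi_u(q)$. Apply (ii) to all $k$-sets with $y=u$. After division by $\Delta+\Xi_u(q)$, the bracket is at most $A+2+AV/u$. Its expectation is at most $4A$. ∎

### B.2 Proof of Theorem 4.2(a)

For $\rho\in(0,1)$, let $\mathcal B(\rho,M)$ consist of all mixtures of $M$ distributions that factorize over a common partition with groups of size at most $\rho J$. By merging small groups, we may assume that there are at most $A=\lceil3/\rho\rceil$ of them. We claim that, for $u\ge\max(\Delta,\log M)$,
$$W(\mathcal B(\rho,M))\le C\sqrt\rho+C_\rho\Big\{\sqrt{\Delta/u}+\sqrt{(u/J)^r/\theta}\Big\},\tag{9}$$
where $C_\rho$ depends only on $r$ and $\rho$.

Given $q\in\mathcal B(\rho,M)$, truncate each group factor of each component at level $2u$. Call the result $\bar q\le q$. By (8),
$$|q-\bar q|\le A\{\Xi_u(q)+1\}/(2u).$$
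By Lemma B.3(iii) and (7), the vectors $m_r(q-\bar q)/\{\Delta+D(q)\}$ have width at most $C_\rho\sqrt{J^r/u}$.

Now consider $m_r(\bar q)/\{\Delta+D(q)\}$ for a fixed partition. Let $\mathcal A$ consist of the $r$-sets having two elements in one group, so that $|\mathcal A|\le r^2\rho N$. We have $\int\log\bar q\,d\bar q\le D(q)+1$. So Lemma B.3(ii) with $y=\Delta$ bounds the width of the coordinates in $\mathcal A$ by $C\sqrt{\rho N/\Delta}$.

The other coordinates form at most $A^r$ blocks, one for each choice of $r$ distinct groups. In such a block, $m_r(\bar q)$ is a convex combination of rank-one tensors. By Lemma B.3(i), their factors have norm at most $C\sqrt u$. Repeated use of (W2) bounds the total normalized width of these blocks by $C_\rho\sqrt J\,u^{r/2}/\Delta$.

There are at most $A^J$ partitions. Since $\bar q\le e^{4Au}$, Lemma B.3(i) and (W1) show that taking their union costs at most another $C_\rho\sqrt J\,u^{r/2}/\Delta$. Multiplying all these bounds by $\lambda=\sqrt{\Delta/N}$ proves (9).

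Take $u=c_1J\theta^{1/r}$. The right side of (9) becomes
$$C\sqrt\rho+C_\rho\big\{(\theta^{1-1/r}/c_1)^{1/2}+c_1^{r/2}\big\}.$$
This is arbitrarily small if we choose first $\rho$, then $c_1$, and then the upper bound on $\theta$. The last choice also ensures $u\ge\Delta$ and $\rho J\ge1$. Lemma B.1 now proves the assertion for mixtures over a common partition, as well as the bound for $q=\pi$.

For a network, apply Lemma B.2 repeatedly to every factor with more than $\rho J$ coordinates. This takes at most $d=\lceil\log_{3/2}(1/\rho)\rceil$ rounds and gives at most $s^{2^d}$ components. If the network has a single structure, all components share one partition. The network then belongs to $\mathcal B(\rho,s^{2^d})$, and it suffices to take $c\le2^{-d}c_1$. ∎

### B.3 Proof of Theorem 4.2(b)

*The case $r=2$.* The last decomposition writes any network as a mixture of at most $s^{2^d}$ members $q_i$ of $\mathcal B(\rho,1)$. Their partitions may differ. As in Jaakkola and Jordan (1998), $\sum_i\omega_iD(q_i)\le D(q)+2^d\log s$. Hence networks of size at most $s$ satisfy
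$$\Gamma\le\Gamma(\mathcal B(\rho,1))+2^{d-1}\log s.$$
By (9) and Lemma B.1, the result follows for $\log s\le c\Delta$.

*The case $r\ge3$.* A bounded number of rounds no longer suffices. We use induction on both the scale and the order of the moments. For a small constant $c_1$, put
$$L=\lceil\log_{3/2}(1/\theta)\rceil,\qquad u=c_1J\theta^{1/(r-1)}/L^2,\qquad u_\ell=(1+\ell/L)u\quad(0\le\ell\le L).$$
When $\theta$ is small in terms of $c_1$, we have $\Delta\le u\le J$ and $u/L\ge2\log L$. Assume that $\log s\le u/(2L)$. Then $se^{u_\ell-u_{\ell+1}}\le1/L$.

For nonempty $S$ with $|S|\le(2/3)^\ell J$, define
$$w_k(S,\ell)=w\Big\{\frac{m_k(q)}{\Delta+\Xi_{u_\ell}(q)}:\ q\text{ is a network on }S\text{ of size at most }s\Big\}.$$
Set
$$\beta_1=\frac1\Delta,\qquad\beta_k=\frac{u^{(k-1)/2}}\Delta+\frac{J^{k/2-1}}{\sqrt u}\quad(k\ge2),\qquad\Omega_k(\ell)=\max_S\frac{w_k(S,\ell)}{|S|\beta_k},$$
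where an empty maximum is zero. We have $u^{(k-b)/2}\beta_b\le\beta_k$ for $b\le k$. Since $|\phi_j|\le1$, we also have $\Omega_1\le1$.

We claim that, for $k\ge2$, $\Omega_k(L)\le2$ and
$$\Omega_k(\ell)\le(1+1/L)\Big\{\Omega_k(\ell+1)+C+C\sum_{b<k}\Omega_b(\ell+1)\Big\}\qquad(\ell<L).\tag{10}$$
Fix $S$ and put $n=|S|$.

*Step 1: small scopes.* Suppose $n\le u$. This always holds at $\ell=L$, because $(2/3)^LJ\le\Delta$. By multilinearity, $m_k(q)$ lies in the convex hull of the $2^n$ vectors $(\prod_{j\in I}\sigma_j)_I$ with $\sigma\in\{\pm1\}^S$. By (W1),
$$w_k(S,\ell)\le2n^{(k+1)/2}/\Delta\le2n\beta_k.$$
From now on, let $n>u$.

*Step 2: reduction to products.* Apply Lemma B.2 and (8). They give
$$w_k(S,\ell)\le(1+1/L)\,w\Big\{\frac{m_k(\mu\otimes\nu)}{\Delta+\xi}\Big\},\qquad\xi=\Xi_{u_{\ell+1}}(\mu\otimes\nu).$$
Here $\mu$ and $\nu$ range over networks of size at most $s$ on the parts of any split $S=S_1\sqcup S_2$ with $|S_i|\le2n/3$. Indeed, the normalized moment vector of $q$ is a combination of these vectors with coefficients $\omega_i(\Delta+\xi_i)/\{\Delta+\Xi_{u_\ell}(q)\}$. By (8), the coefficients sum to at most $1+1/L$.

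*Step 3: truncation.* Let $\bar\mu$ and $\bar\nu$ be the truncations at level $u_{\ell+1}$. The *main part* of $\mu\otimes\nu$ is $\bar\mu\otimes\bar\nu$ if $\xi\le u$, and zero otherwise. In either case the remainder has mass at most $2\xi/u_{\ell+1}$. By Lemma B.3(iii), the remainders contribute width at most $Cn^{k/2}/\sqrt u\le Cn\beta_k$.

Sort the nonzero main parts by the pair $(S_1,\lceil\xi\rceil)$. There are at most $2^n(n+2)$ classes. By Lemma B.3(i), their normalized moment vectors have radius at most $Cu^{k/2}/\Delta$. By (W1), restricting to one class costs at most
$$C\sqrt n\,u^{k/2}/\Delta\le Cn\beta_k.$$

*Step 4: one class.* Let $\bar w_b(S_1)$ be the width of the vectors $m_b(\bar\mu)/\{\Delta+\Xi_{u_{\ell+1}}(\mu)\}$, and define $\bar w_b(S_2)$ likewise. Then
$$\bar w_b(S_i)\le|S_i|\beta_b\Omega_b(\ell+1)+Cn\beta_b.\tag{11}$$
For $b\ge2$, this follows by applying Lemma B.3(iii) to the mass removed by truncation. For $b=1$, it follows from $|\phi_j|\le1$.

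Split the coordinates $I$ according to $b=|I\cap S_1|$. The block $b=k$ equals $|\bar\nu|\,m_k(\bar\mu)/(\Delta+\xi)$. Since $\xi\ge\Xi_{u_{\ell+1}}(\mu)$, its width is at most $\bar w_k(S_1)$. The block $b=0$ is symmetric. By (11) and $|S_1|+|S_2|=n$, these two blocks contribute at most
$$n\beta_k\{\Omega_k(\ell+1)+C\}.$$

For $0<b<k$, the block equals $m_b(\bar\mu)\otimes m_{k-b}(\bar\nu)/(\Delta+\xi)$. The number $R=\Delta+\lceil\xi\rceil$ is constant on the class, and $R/2\le\Delta+\xi\le R$. So $m_b(\bar\mu)$ ranges over a set of width at most $R\,\bar w_b(S_1)$ and radius at most $Cu^{b/2}$. The same holds for the other factor. By (W2) and (11), the block has width at most
$$C\{\bar w_b(S_1)u^{(k-b)/2}+\bar w_{k-b}(S_2)u^{b/2}\}\le Cn\beta_k\{1+\Omega_b(\ell+1)+\Omega_{k-b}(\ell+1)\}.$$
Adding all contributions proves (10).

*Step 5: conclusion.* Since $(1+1/L)^L\le e$, induction on $k$ in (10) gives $\Omega_k(\ell)\le CL^{k-1}$ for all $\ell$. By (7), the family of all networks of size at most $s$ therefore satisfies
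$$W\le C\lambda J\beta_rL^{r-1}\le CL^{r-1}\Big\{\sqrt{(u/J)^{r-1}/\theta}+\sqrt{\Delta/u}\Big\}=Cc_1^{(r-1)/2}+Cc_1^{-1/2}L^r\theta^{\frac{r-2}{2(r-1)}}.$$
Because $r\ge3$, this is arbitrarily small if we choose first $c_1$ and then the upper bound on $\theta$.

Lemma B.1 now gives $EG_s^{\rm all}\ge\Delta_0-\varepsilon\Delta$ whenever $\log s\le u/(2L)$. For small enough $c$,
$$u/(2L)\ge cJ\theta^{1/(r-1)}/\log^3(1/\theta),$$
which completes the proof. ∎
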